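# A Short Proof of the Error Bound for Partitioned Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioned approximate linear programming (PALP) fits the value function of a factored Markov decision process (MDP) subject to several low-dimensional families of constraints. Kveton and Hauskrecht bounded its error by the sum of an approximation term and a partitioning penalty. This paper gives a simpler proof of their theorem. Each family of constraints is only a lower bound on one auxiliary variable. Eliminating these variables expresses the error exactly as an unconstrained minimum, and the theorem follows by substitution. The only fact about MDPs that we need is the Bellman equation. The proof keeps the original constants and also covers negative penalties.

## 1 Introduction

Large Markov decision processes (MDPs) [7] can rarely be solved exactly. Approximate linear programming (ALP) [8] searches for a value function in the span of a few basis functions. In factored MDPs [1], its constraints can be handled by variable elimination, but the cost is exponential in their treewidth [4]. Kveton and Hauskrecht [5] avoided this cost by splitting the constraints into smaller spaces. Their method is called partitioned ALP (PALP), and its main guarantee is an error bound [5, Theorem 2].

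The only earlier proof of this bound that we know is the original one. It iterates the Bellman operator to show that feasible solutions dominate the optimal value function. It then passes to the max-norm, moves from the best fit to an ALP solution and from there to a PALP solution, and joins the two moves by the triangle inequality. The estimate for the first move comes from de Farias and Van Roy [2].

In this work, we compute the error instead. Minimizing over the auxiliary variables of PALP gives an identity, and the bound follows by evaluating one side of it at a single point. The argument needs no error bound for ALP, no feasible ALP solution, no convergence of the Bellman iteration, and no triangle inequality.

We proceed in three steps. First, we fix the notation and review related arguments. Second, we state the PALP formulation and prove the bound. Finally, we give two examples that concern its sharpness and the sign of its penalty.

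## 2 Factored MDPs

We consider an MDP with a finite state space $\mathbf{X}$, a finite action set $\mathcal{A}$, transition probabilities $P(\mathbf{x}' \mid \mathbf{x}, a)$, and a discount factor $\gamma \in [0,1)$.

**Reward model:** The reward is a sum $R(\mathbf{x},a) = \sum_{j=1}^{q} R_j(\mathbf{x},a)$. In a factored MDP, each term depends on few state variables and the transition model also factors. These two properties matter for computation but play no role in our analysis.

**Optimal value function:** The *optimal value function* $V^*$ satisfies the Bellman equation [7]:

$$V^*(\mathbf{x}) = \max_a \left[ R(\mathbf{x},a) + \gamma \mathbb{E}_{P(\mathbf{x}' \mid \mathbf{x},a)}[V^*(\mathbf{x}')] \right]. \tag{1}$$

## 3 Approximate linear programming

Let $f_0 \equiv 1, f_1, \ldots, f_p$ be basis functions and let $V^{\mathbf{w}} = \sum_{i=0}^p w_i f_i$. Given a probability distribution $\psi$ on $\mathbf{X}$, the *ALP formulation* is:

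$$\begin{aligned}
\text{minimize}_{\mathbf{w}} \quad & \mathbb{E}_\psi[V^{\mathbf{w}}] \\
\text{subject to:} \quad & V^{\mathbf{w}}(\mathbf{x}) \geq R(\mathbf{x},a) + \gamma \mathbb{E}_{P(\mathbf{x}' \mid \mathbf{x},a)}[V^{\mathbf{w}}(\mathbf{x}')] \quad \forall\, \mathbf{x}, a.
\end{aligned} \tag{2}$$

We write $\alpha_i = \mathbb{E}_\psi[f_i]$ and $F_i(\mathbf{x},a) = f_i(\mathbf{x}) - \gamma \mathbb{E}_{P(\mathbf{x}' \mid \mathbf{x},a)}[f_i(\mathbf{x}')]$. In this notation, the objective is $\sum_i w_i \alpha_i$ and the constraints are $\sum_i w_i F_i - R \geq 0$, with $\alpha_0 = 1$ and $F_0 \equiv 1-\gamma$. Errors are measured by $\|e\|_{1,\psi} = \mathbb{E}_\psi[|e|]$ and $\|e\|_\infty = \max_{\mathbf{x}} |e(\mathbf{x})|$.

The constant basis function has long been central to the analysis of ALP. De Farias and Van Roy [2] shifted the best max-norm fit by a constant to make it feasible, and Kveton and Hauskrecht [5] added a second shift for PALP. Desai *et al.* [3] used the smallest feasible shift to analyze a smoothed ALP, and concluded with a triangle inequality. Lin *et al.* [6] eliminated the constant weight to rewrite ALP as a saddle-point problem. Our proof applies this elimination idea to each constraint space separately. It does not invoke any result of these papers.

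## 4 Partitioned ALP

This section defines the partitioned program and its penalty, and then proves the error bound.

### 4.1 Partitioned ALP formulation

A *partitioning matrix* $\mathbf{D} = (d_{k,i})$ has $K$ rows and $p+q$ columns. Its entries are non-negative and each column sums to one. The $k$-th row selects a share of the terms $w_1F_1, \ldots, w_pF_p, -R_1, \ldots, -R_q$:

$$G_k^{\mathbf{w}}(\mathbf{x},a) = \sum_{i=1}^{p} d_{k,i}\, w_i F_i(\mathbf{x},a) - \sum_{j=1}^{q} d_{k,p+j}\, R_j(\mathbf{x},a).$$

Note that $G_k^{\mathbf{w}}$ does not depend on $w_0$. The *PALP formulation* [5, Equation 16] divides $w_0$ into *offsets* $w_0^1, \ldots, w_0^K$, one for each constraint space:

$$\begin{aligned}
\text{minimize} \quad & \mathbb{E}_\psi[V^{\mathbf{w}}] \\
\text{subject to:} \quad & w_0 = \textstyle\sum_k w_0^k \\
& G_k^{\mathbf{w}}(\mathbf{x},a) + (1-\gamma) w_0^k \geq 0 \quad \forall\, k, \mathbf{x}, a.
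\end{aligned} \tag{3}$$

Since the columns of $\mathbf{D}$ sum to one, the $K$ inequalities at $(\mathbf{x},a)$ add up to the ALP constraint at $(\mathbf{x},a)$.

### 4.2 Partitioning penalty

For any vector $\mathbf{w}$, the *violation* of the $k$-th constraint space under an equal division of $w_0$ is:

$$\delta_k(\mathbf{w}) = -\min_{\mathbf{x},a} \left[ G_k^{\mathbf{w}}(\mathbf{x},a) + (1-\gamma)\frac{w_0}{K} \right]. \tag{4}$$

Let $\mathbf{w}^*$ minimize $\|V^* - V^{\mathbf{w}}\|_\infty$, and let $\varepsilon$ be the minimum. The *penalty* of Kveton and Hauskrecht is:¹

$$\delta = \max_k \delta_k(\widehat{\mathbf{w}}), \qquad \text{where} \quad \widehat{\mathbf{w}} = \mathbf{w}^* + \frac{1+\gamma}{1-\gamma}\,\varepsilon\,(1,0,\ldots,0). \tag{5}$$

---

¹ In [5], $\delta$ is defined inside the proof of Theorem 2, which gives each constraint space the share $\widehat{w}_0/K$. Equation 4 makes this share explicit. Omitting it would add $(1-\gamma)\widehat{w}_0/K$ to $\delta$. When $\widehat{w}_0 \geq 0$, the resulting bound follows from ours. Otherwise it can be false: with one state, one action, reward $-1$, $p=0$, and $K=1$, its right-hand side is negative.

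---

### 4.3 Theoretical analysis

We begin with a formula for the error of PALP.

**Proposition 1.** *Every optimal solution $\widetilde{\mathbf{w}}$ of the program (3) satisfies:*

$$\left\|V^* - V^{\widetilde{\mathbf{w}}}\right\|_{1,\psi} = \min_{\mathbf{w} \in \mathbb{R}^{p+1}} \left[ \mathbb{E}_\psi[V^{\mathbf{w}} - V^*] + \frac{1}{1-\gamma} \sum_k \delta_k(\mathbf{w}) \right]. \tag{6}$$

**Proof:** First, we eliminate the offsets. Fix $w_1, \ldots, w_p$ and let $h_k = -\min_{\mathbf{x},a} G_k^{\mathbf{w}}(\mathbf{x},a)/(1-\gamma)$. The $k$-th constraint space says exactly that $w_0^k \geq h_k$. So the smallest objective that the offsets can reach is:

$$\sum_{i \geq 1} w_i \alpha_i + \sum_k h_k = \mathbb{E}_\psi[V^{\mathbf{w}}] + \frac{1}{1-\gamma} \sum_k \delta_k(\mathbf{w}).$$

The equality holds for every $w_0$ because $\delta_k(\mathbf{w}) = (1-\gamma)(h_k - w_0/K)$. Minimizing over $\mathbf{w}$ shows that the right-hand side of Equation 6 equals $\mathbb{E}_\psi[e]$, where $e = V^{\widetilde{\mathbf{w}}} - V^*$.

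Second, we check that $e \geq 0$ by the usual minimum principle. Let $\mathbf{x}$ minimize $e$, and let $a$ attain the maximum in Equation 1 at $\mathbf{x}$. Adding the $K$ constraints at $(\mathbf{x},a)$ and subtracting Equation 1 gives:

$$e(\mathbf{x}) \geq \gamma \mathbb{E}_{P(\mathbf{x}' \mid \mathbf{x},a)}[e(\mathbf{x}')] \geq \gamma e(\mathbf{x}).$$

Since $\gamma < 1$, the minimum of $e$ is non-negative, and so $\mathbb{E}_\psi[e] = \|e\|_{1,\psi}$. ∎

The error bound is now a substitution.

**Theorem 1** (Kveton and Hauskrecht [5, Theorem 2]). *Every optimal solution $\widetilde{\mathbf{w}}$ of the program (3) satisfies:*

$$\left\|V^* - V^{\widetilde{\mathbf{w}}}\right\|_{1,\psi} \leq \frac{2}{1-\gamma} \min_{\mathbf{w}} \|V^* - V^{\mathbf{w}}\|_\infty + \frac{K\delta}{1-\gamma},$$

*where $\delta$ is the penalty in Equation 5.*

**Proof:** Take $\mathbf{w} = \widehat{\mathbf{w}}$ in Equation 6. By Equation 5, $\sum_k \delta_k(\widehat{\mathbf{w}}) \leq K\delta$ and $V^{\widehat{\mathbf{w}}} - V^* \leq \varepsilon + \frac{1+\gamma}{1-\gamma}\varepsilon = \frac{2\varepsilon}{1-\gamma}$. ∎

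The proof of the theorem ends here. It also shows where the bound loses accuracy. A minimum is replaced by the value at one point, an expectation by a uniform bound, and a sum by $K$ times its largest term.

### 4.4 Two variants

Kveton and Hauskrecht also write PALP without free offsets [5, Equation 12] and treat the two forms as the same program. If the offsets are tied to $w_0^k = w_0/K$, the constraints say exactly that $w_0 \geq K \max_k h_k$. Our proof then gives Equation 6 with $K \max_k \delta_k(\mathbf{w})$ in place of $\sum_k \delta_k(\mathbf{w})$, and Theorem 1 follows as before.

The penalty can also be measured at an optimal ALP solution. This version describes the cost of partitioning without reference to $V^*$.

**Corollary 1.** *The vector $\widehat{\mathbf{w}}$ is feasible in the ALP (2). Moreover, Theorem 1 remains true with $\delta$ replaced by $\max_k \delta_k(\mathbf{w}^{\mathrm{A}})$, where $\mathbf{w}^{\mathrm{A}}$ is any optimal solution of the ALP.*

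**Proof:** The function $\widehat{e} = V^{\widehat{\mathbf{w}}} - V^*$ lies between $\frac{2\gamma\varepsilon}{1-\gamma}$ and $\frac{2\varepsilon}{1-\gamma}$. Hence, $\widehat{e}(\mathbf{x}) \geq \gamma \mathbb{E}_{P(\mathbf{x}' \mid \mathbf{x},a)}[\widehat{e}(\mathbf{x}')]$ for all $\mathbf{x}$ and $a$. Adding $V^*(\mathbf{x}) \geq R(\mathbf{x},a) + \gamma \mathbb{E}_{P(\mathbf{x}' \mid \mathbf{x},a)}[V^*(\mathbf{x}')]$ proves feasibility. It follows that $\mathbb{E}_\psi[V^{\mathbf{w}^{\mathrm{A}}} - V^*] \leq \mathbb{E}_\psi[\widehat{e}] \leq \frac{2\varepsilon}{1-\gamma}$. Now take $\mathbf{w} = \mathbf{w}^{\mathrm{A}}$ in Equation 6. ∎

## 5 Examples

The two examples below have one action and only the constant basis function. In both, $\psi$ is concentrated on state $0$.

### 5.1 Equality in the bound

Let $K \geq 2$ and $r, s \geq 0$. The states are $0, 1, \ldots, K$, and each of them moves to state $0$. The $k$-th constraint space contains the single reward term $R_k$, where $R_k(0) = 0$ and:

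$$R_k(x) = \frac{2r}{K} + s - Ks\,\mathbf{1}[x = k] \qquad \text{for } x \geq 1.$$

Then $V^*(0) = 0$ and $V^*(x) = 2r$ for $x \geq 1$. Therefore, $\varepsilon = r$ and $\widehat{w}_0 = 2r/(1-\gamma)$. Since $\max_x R_k(x) = 2r/K + s$, we get $\delta = s$ and $\widetilde{w}_0 = (2r + Ks)/(1-\gamma)$. The error equals $\widetilde{w}_0$, which is the bound in Theorem 1. Thus, neither coefficient in the theorem can be reduced.

### 5.2 A negative penalty

Let $K = 1$ and $\gamma > 0$, and let states $0$ and $1$ be absorbing with rewards $0$ and $2(1-\gamma)$. Then $V^* = (0,2)$, $\varepsilon = 1$, $\widehat{w}_0 = 2/(1-\gamma)$, and $\delta = -2\gamma$. The error and the bound both equal $2$.

The last step of the original proof bounds a max-norm distance by $K\delta/(1-\gamma)$, and so it requires $\delta \geq 0$. Equation 6 keeps the signs of the violations and needs no such condition.

## 6 Conclusions

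The error bound for PALP rests on two elementary facts. The offsets can be minimized in closed form, and the fitted value function lies above $V^*$. Together, they give an exact formula for the error, from which the theorem of Kveton and Hauskrecht follows by substitution.

The formula does not say when the violations are small. Section 5.1 shows that a better general guarantee has to use more information than $\varepsilon$, $\delta$, $K$, and $\gamma$. Bounding the minimum in Equation 6 for particular factored models and partitioning matrices is a natural next step.
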